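\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{The optimal number of rank-one submatrices\\ for sequential feature extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many non-overlapping, approximately rank-one submatrices must be extracted from a nonnegative matrix of rank $r$ to reproduce it with relative Frobenius error $\eps$. In the worst case the number is $\exp(\Theta(\sqrt r/\eps))$, for all $\eps$ from order $r^{-1/2}$ up to a constant. The upper bound needs no separability or planted structure and does not depend on the dimensions of the matrix. It is attained by a deterministic polynomial-time algorithm, and it follows from a sharp bound in terms of the nuclear norm. The lower bound holds even for sums of $r$ binary features. Without nonnegativity, $\exp(\Omega(r))$ submatrices can be necessary for constant error.
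\end{abstract}

\section{Introduction}

A collection of images or documents is usually stored as a matrix $A\in\R_+^{m\times n}$, in which a feature shared by several items appears as a submatrix close to rank one. Doan and Vavasis \cite{DV10} called the search for such a submatrix the LAROS (large approximately rank-one submatrix) problem and relaxed it with the nuclear norm and the $\ell_1$-norm. Doan, Toh and Vavasis \cite{DTV11} built a sequential method on this relaxation: find a submatrix, record its best rank-one approximation, set its entries to zero, and look for another one that does not overlap it.

Their paper does not say how many extractions it takes to account for the data. In their sailboat example, images made of five parts already produce eight submatrices. Related greedy methods were given by Biggs et al.\ \cite{BGV08} and by Gillis and Glineur \cite{GG09}, and the recovery guarantees in this line of work assume a planted structure \cite{BGV08,DV10,DV14}. In this paper, we ask what sequential extraction can achieve on an \emph{arbitrary} nonnegative matrix of low rank or small nuclear norm, and we answer the question up to constant factors.

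We write $\norm{\cdot}$ for the Frobenius or Euclidean norm, $\norm{\cdot}_2$ for the spectral norm and $\norm{\cdot}_*$ for the nuclear norm. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants. The quantities
$$
e(M)=\Big(\sum_{k\ge2}\sigma_k(M)^2\Big)^{1/2},\qquad \tau(M)=\norm{M}_*-\norm{M}_2
$$
are the distances from $M$ to the matrices of rank at most one, in the Frobenius norm and in the nuclear norm respectively. This and the other standard facts on singular values used below are in Bhatia \cite{Bhatia}.

\subsection*{Main Results}

A \emph{block} is an index set $R=I\times J$, and $A_R$ is the corresponding submatrix. The least error attainable with $N$ non-overlapping features is
$$
E_N(A)=\min\Big\{\Big\|A-\sum_{t=1}^NL_t\Big\|:\ \operatorname{rank}L_t\le1,\ \text{the $L_t$ are supported on disjoint blocks}\Big\}.
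$$
A \emph{split} divides a block into two nonempty blocks by partitioning either its rows or its columns. A \emph{tiling} $\cP$ is a partition of all the entries into blocks obtained by successive splits. Its error is
$$
\err(A,\cP)=\Big(\sum_{R\in\cP}e(A_R)^2\Big)^{1/2}\ \ge\ E_{|\cP|}(A).
$$
This is the error left after the blocks of $\cP$ have been extracted in any order. If $A\ge0$, the extracted features can be taken nonnegative by the Perron--Frobenius theorem.

\begin{theorem}\label{thm:upper}
For every $A\in\R_+^{m\times n}$ and every integer $N\ge2$, there is a tiling $\cP$ with at most $N$ blocks such that
\begin{equation}\label{eq:nuc}
\err(A,\cP)^2\le C\,\frac{\norm{A}\,(\norm{A}_*-\norm{A}_2)}{\log N}
\end{equation}
and, with $r=\operatorname{rank}A$,
\begin{equation}\label{eq:rank}
\err(A,\cP)\le C\,\frac{\sqrt r}{\log N}\,\norm{A}.
\end{equation}
A deterministic algorithm finds $\cP$ with a number of real arithmetic operations, evaluations of elementary functions and singular value decompositions that is polynomial in $m$ and $n$.
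\end{theorem}

\begin{theorem}\label{thm:lower}
Let $r\ge2^{18}$, $N\ge2$ and $\log N\le r/512$.
\begin{enumerate}
\item[(i)] There is a zero-one matrix $X$ with $r$ columns such that $A=XX^T$ satisfies
$$E_N(A)\ge c\min\{1,\sqrt r/\log N\}\,\norm{A}>0.$$
If $\log N\ge\sqrt r$, it also satisfies $E_N(A)^2\ge c\norm{A}\tau(A)/\log N$.
\item[(ii)] There is a real matrix $A$ of rank $r$ with $E_N(A)\ge c\norm{A}$.
\end{enumerate}
\end{theorem}

Let $N(r,\eps)$ be the least $N$ such that $E_N(A)\le\eps\norm{A}$ for all nonnegative matrices $A$ of rank at most $r$. The two theorems give
$$
\log N(r,\eps)=\Theta(\sqrt r/\eps)\qquad\text{for } C/\sqrt r\le\eps\le c .
$$
The lower bound applies to every method that returns disjoint submatrices, however they are selected. The algorithm behind the upper bound selects them differently from the heuristic in \cite{DTV11}, and we claim no guarantee for that heuristic. Our constants are large and have not been optimized.

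The only earlier general bound known to us is $N(r,\eps)\le(3/\eps)^r$, obtained by grouping the rows according to an $\eps$-net of directions. It ignores signs, and by Theorem \ref{thm:lower}(ii) no such argument can give a subexponential bound. The exponent $\sqrt r$ is familiar from work on the log-rank conjecture. Lovett \cite{Lovett} and Sudakov and Tomon \cite{ST} obtained it for zero-one matrices. Hunter et al.\ \cite{HMST} found a constant submatrix of density $2^{-O(t\sqrt r)}$ in every nonnegative integer matrix whose average entry is at most $t$, for $t\ge1$. These results rely on the entries being discrete. The closest result for real entries is that of Barak, Kothari and Steurer \cite[Theorem 2.4]{BKS}: every square matrix of rank $r$ has \emph{one} submatrix of density $\exp(-\sqrt r\,\mathrm{poly}(1/\eps))$ within relative distance $\eps$ of rank one. Their theorem allows both signs, so Theorem \ref{thm:lower}(ii) shows that it cannot be iterated into a comparable decomposition of the whole matrix.

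Our proof has three steps. In Section \ref{sec:reweight}, we reweight the rows and columns to lower the average entry, subject to an entropy penalty. The average cannot become negative, so we soon reach weights under which all but two singular values are small. Lowering the average is an idea from \cite{ST,HMST}, and reweightings of small relative entropy appear in \cite{BKS} and in the work of Eldan \cite{Eldan}. In Section \ref{sec:split}, we turn these weights into a split whose gain in nuclear norm pays for its entropy. This is a robust, amortized counterpart of the rank reduction of Nisan and Wigderson \cite{NW}. In Section \ref{sec:alg}, we convert the resulting entropy bound into a bound on the number of blocks.

\section{Entropic Reweighting}\label{sec:reweight}

Let $M\in\R^{m\times n}$ have positive entries and $\norm{M}=1$, and let $\omega$ be the ratio of its largest entry to its smallest. Let $\mu_i$ and $\nu_j$ be the squared norms of row $i$ and column $j$, so that $\mu$ and $\nu$ are probability vectors. A \emph{row weight} is a vector $h\ge0$ with $\sum_i\mu_ih_i=1$. Its relative entropy is
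$$D(h)=\sum_i\mu_ih_i\log h_i\ge0.$$
Column weights $g$ and their entropies $D(g)$ are defined in the same way from $\nu$. With $\circ$ denoting the entrywise product, put
$$
p=\mu\circ h,\qquad q=\nu\circ g,\qquad K_{ij}=M_{ij}/\sqrt{\mu_i\nu_j}.
$$
Since $\sqrt{\mu_i\nu_j}\ge\sqrt{mn}\,(\min M_{kl})^2$ and $1=\norm{M}\le\sqrt{mn}\max M_{kl}$, we have $0<K_{ij}\le\omega^2$. The reweighted matrix is
$$
M(h,g)=\Diag(h)^{1/2}M\Diag(g)^{1/2}=\Diag(p)^{1/2}K\Diag(q)^{1/2}.
$$
We apply a descent method to the regularized average
$$
F_\gamma(h,g)=p^TKq+\gamma\,(D(h)+D(g)).
$$

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Reweighting.} Given an integer $T\ge0$, start with $h$ and $g$ equal to all-ones vectors. For $t=0,\ldots,T$, set $\gamma=\gamma_t=2^{-t}$ and $\eta=\gamma/\omega^2$, and do the following.
\begin{description}
\item[Step 1.] If $\sigma_3(M(h,g))\le3\gamma$, record $(h^t,g^t)=(h,g)$ and go to the next $t$.
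\item[Step 2.] Write a leading pair of unit singular vectors of
$$(I-\sqrt p\sqrt p^{\,T})\,M(h,g)\,(I-\sqrt q\sqrt q^{\,T})$$
as $\sqrt p\circ u$ and $\sqrt q\circ v$.
\item[Step 3.] Replace $(h,g)$ by whichever of the two pairs $(h\circ(1\pm\eta u),\ g\circ(1\mp\eta v))$ has the smaller value of $F_\gamma$. Return to Step 1.
\end{description}}}

\begin{lemma}\label{lem:reweight}
The procedure performs Step 3 at most $\omega^48^T$ times. Its output satisfies
$$
\sigma_3(M(h^t,g^t))\le3\gamma_t\quad(0\le t\le T),\qquad \sum_{t=0}^T\gamma_t\big(D(h^t)+D(g^t)\big)\le2.
$$
\end{lemma}

\begin{proof}
Suppose that Step 2 is reached with positive weights. The matrix in that step differs from $M(h,g)$ by a matrix of rank at most two, so its spectral norm $\sigma$ exceeds $3\gamma$. We have
$$
\sum_ip_iu_i=\sum_jq_jv_j=0,\qquad\sum_ip_iu_i^2=\sum_jq_jv_j^2=1,\qquad(p\circ u)^TK(q\circ v)=\sigma.
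$$
The singular vector equation reads $\sigma u_i=z_i-p^Tz$, where $z=K(q\circ v)$ has entries of absolute value at most $\omega^2$. Hence $\eta|u_i|\le2/3$, and likewise $\eta|v_j|\le2/3$. Both candidates in Step 3 are therefore pairs of positive weights.

Averaged over the two candidates, the term $p^TKq$ changes by $-\eta^2\sigma$. The average change of $D(h)$ is
$$
\frac12\sum_\pm\sum_ip_i(1\pm\eta u_i)\log(1\pm\eta u_i)\le\eta^2,
$$
by $\log(1+x)\le x$, and the same bound holds for $D(g)$. Thus Step 3 lowers $F_\gamma$ by at least $\eta^2(\sigma-2\gamma)\ge\gamma^3/\omega^4\ge8^{-T}\omega^{-4}$. In addition, halving $\gamma$ at the end of stage $t$ lowers $F_\gamma$ by $\frac12\gamma_t(D(h^t)+D(g^t))$.

Initially $F_\gamma=\sqrt\mu^{\,T}M\sqrt\nu\le1$. Since $K\ge0$, we always have $F_\gamma\ge0$. All the decreases together are therefore at most $1$, which gives both the step count and the entropy bound.
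\end{proof}

\begin{remark}
The inequality $p^TKq\ge0$ is the only essential use of nonnegativity in the proof of Theorem \ref{thm:upper}.
\end{remark}

\section{Splitting and the Nuclear Norm}\label{sec:split}

For a parameter $\kappa>0$, define the potential of a nonzero matrix $B$ by
$$
\Phi(B)=\kappa\norm{B}\,\norm{B}_*-\norm{B}^2\log\norm{B}^2.
$$
We will show that a positive matrix is close to rank two unless some split lowers its total potential.

We keep the notation of Section \ref{sec:reweight}. Let $M=US^2V^T$ be a thin singular value decomposition, where $S=\Diag(\sqrt{\sigma_1},\ldots,\sqrt{\sigma_\ell})$ and $\ell=\operatorname{rank}M$. Put $P=US$ and $Q=VS$. Then $M=PQ^T$ and $\norm{P}^2=\norm{Q}^2=\norm{S}^2=\norm{M}_*$. For weights $h$ and $g$, let $H=\Diag(h)^{1/2}$ and $G=\Diag(g)^{1/2}$, and define
$$
\Delta(h)=\tfrac12\big(\norm{HP}^2+\norm{M}_*\big)-\norm{HM}_*,\qquad
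\Delta'(g)=\tfrac12\big(\norm{GQ}^2+\norm{M}_*\big)-\norm{MG}_*.
$$
The function $\Delta$ is convex, because $\norm{HP}^2$ is linear in $h$ and $\norm{HM}_*=\tr\,(M^T\Diag(h)M)^{1/2}$ is concave in $h$. By the polar decomposition, there is an $m\times\ell$ matrix $O$ with orthonormal columns such that $\norm{HM}_*=\norm{HPS}_*=\langle HP,OS\rangle$. Therefore
\begin{equation}\label{eq:bures}
2\Delta(h)=\norm{HP-OS}^2\ge0.
\end{equation}
This is the usual formula for a squared Bures--Wasserstein distance (see Bhatia et al.\ \cite{BJL}). The same statements hold for $\Delta'$, with an $n\times\ell$ matrix $O'$.

The first lemma shows that singular values lost in a two-sided reweighting must show up in the two one-sided quantities.

\begin{lemma}\label{lem:defect}
If $\sigma_3(M(h,g))\le\lambda$, then
$$
\sum_{k\ge3}\big(\sqrt{\sigma_k}-\sqrt\lambda\big)_+^2\le2\Delta(h)+2\Delta'(g).
$$
\end{lemma}

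\begin{proof}
Let $B_1=O^THP$ and $B_2=O'^TGQ$. By \eqref{eq:bures}, $\norm{B_1-S}^2\le2\Delta(h)$ and $\norm{B_2-S}^2\le2\Delta'(g)$. Also $B_1B_2^T=O^TM(h,g)O'$, so $\sigma_3(B_1B_2^T)\le\lambda$. Put $Y=(B_1+B_2)/2$ and $Z=(B_1-B_2)/2$. For every $z\in\R^\ell$,
$$
\norm{Y^Tz}^2=z^TB_1B_2^Tz+\norm{Z^Tz}^2.
$$
Fix $3\le k\le\ell$. The first term on the right is at most $\lambda\norm{z}^2$ on a subspace of codimension two. The second is at most $\sigma_{k-2}(Z)^2\norm{z}^2$ on a subspace of codimension $k-3$. The Courant--Fischer theorem gives $\sigma_k(Y)\le\sqrt\lambda+\sigma_{k-2}(Z)$, and so
$$
\big(\sqrt{\sigma_k}-\sqrt\lambda\big)_+\le|\sigma_k(S)-\sigma_k(Y)|+\sigma_{k-2}(Z).
$$
We square, sum over $k$, and use Mirsky's inequality $\sum_k(\sigma_k(S)-\sigma_k(Y))^2\le\norm{S-Y}^2$. The sum is at most
$$2\norm{Y-S}^2+2\norm{Z}^2=\norm{B_1-S}^2+\norm{B_2-S}^2\le2\Delta(h)+2\Delta'(g).$$
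\end{proof}

The second lemma rounds a weight to a set. A split of $M$ into $M'$ and $M''$ is called \emph{improving} if $\Phi(M')+\Phi(M'')<\Phi(M)$.

\begin{lemma}\label{lem:round}
If none of the row sets $I_x=\{i:h_i>x\}$, $x\ge0$, defines an improving split, then
$$\kappa\Delta(h)\le2D(h)+2.$$
The same holds for column weights and $\Delta'$.
\end{lemma}

\begin{proof}
For a nonempty row set $I$, let $M_I$ and $P_I$ consist of the rows in $I$. Let $s=\mu(I)=\norm{M_I}^2$, and let $\chi_I$ be the row weight equal to $1/s$ on $I$ and to zero elsewhere. Then
$$
s\Delta(\chi_I)=\tfrac12\big(\norm{P_I}^2+s\norm{M}_*\big)-\norm{M_I}\,\norm{M_I}_*.
$$
If $s<1$, we add the corresponding identity for $I^c$ and obtain
\begin{align*}
\Phi(M)-\Phi(M_I)-\Phi(M_{I^c})
&=\kappa s\Delta(\chi_I)+\kappa(1-s)\Delta(\chi_{I^c})+s\log s+(1-s)\log(1-s)\\
&\ge s\big(\kappa\Delta(\chi_I)-1+\log s\big).
\end{align*}
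Here we used $\Delta\ge0$ and $(1-s)\log(1-s)\ge-s$. If the split is not improving, then $\kappa\Delta(\chi_I)\le1-\log s$. This also holds for $s=1$, since then $\Delta(\chi_I)=0$.

Let $s_x=\mu(I_x)$. Integrating over the $x\ge0$ with $s_x>0$, we have $h=\int s_x\chi_{I_x}\,dx$ and $\int s_x\,dx=1$. Convexity gives
$$\kappa\Delta(h)\le\int s_x(1-\log s_x)\,dx.$$
For $s,a>0$ we have $s(1-\log s)\le a-s\log a$. With $a=\min\{1,x^{-2}\}$, the integral is at most
$$
2+2\int_1^\infty s_x\log x\,dx=2+2\sum_{i:\,h_i>1}\mu_i(h_i\log h_i-h_i+1)\le2+2D(h).
$$
The last step uses $y\log y-y+1\ge0$ for $y\ge0$, together with $\sum_i\mu_i(1-h_i)=0$.
\end{proof}

\begin{proposition}\label{prop:split}
Let $M\in\R^{m\times n}$ have positive entries. If
\begin{equation}\label{eq:test}
\sum_{k\ge3}\sigma_k(M)^2>\frac{2400}{\kappa}\norm{M}^2,
\end{equation}
then $M$ has an improving split. One is given by a level set of one of the weights $h^t,g^t$ computed for $M/\norm{M}$, where $T$ is the least nonnegative integer with $2^T\ge\kappa\sqrt m$.
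\end{proposition}

\begin{proof}
Squared Frobenius norms add under a split, so scaling $M$ does not change which splits are improving. Assume that $\norm{M}=1$ and that none of the stated splits is improving. Lemmas \ref{lem:reweight}--\ref{lem:round} give
$$
\kappa\sum_{k\ge3}\big(\sqrt{\sigma_k}-\sqrt{3\gamma_t}\big)_+^2\le4\big(D(h^t)+D(g^t)\big)+8,\qquad0\le t\le T.
$$
We multiply by $\gamma_t$ and sum over $t$. By Lemma \ref{lem:reweight},
$$
\kappa\sum_{k\ge3}\ \sum_{t=0}^T\gamma_t\big(\sqrt{\sigma_k}-\sqrt{3\gamma_t}\big)_+^2\le8+16=24.
$$
If $\sigma_k\ge12\gamma_T$, some $t$ satisfies $\sigma_k/24<\gamma_t\le\sigma_k/12$, and its term in the inner sum is at least $\sigma_k^2/96$. The squares of these singular values therefore sum to at most $2304/\kappa$. The squares of the others sum to at most $12\gamma_T\norm{M}_*\le12\gamma_T\sqrt m\le12/\kappa$. This contradicts \eqref{eq:test}.
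\end{proof}

\section{The Extraction Algorithm}\label{sec:alg}

Repeated use of Proposition \ref{prop:split} gives a tiling of small entropy, which may still contain very many small blocks. We merge the small blocks into a few larger ones and treat those again. It is convenient to work with a real budget $b>0$ that allows at most $\exp(b)$ blocks.

\begin{proposition}\label{prop:round}
There is an absolute constant $C_1\ge5$ with the following property. For every $A\in\R_+^{m\times n}$ and $b>0$, there is a tiling with at most $\exp(b)$ blocks, each marked finished or unfinished, such that
$$
\sum_{R\ \mathrm{finished}}e(A_R)^2\le\frac{C_1}{b}\norm{A}\,\tau(A),\qquad
\sum_{R\ \mathrm{unfinished}}\norm{A_R}^2\le\frac{\norm{A}^2}{16}.
$$
\end{proposition}

\begin{proof}
The case $A=0$ is trivial, so let $\norm{A}=1$ and $\tau=\tau(A)$. We have $e(A)^2\le\sigma_2(A)\tau\le\min\{1,\tau\}\,\tau$. A single finished block therefore suffices if $b\le5$ or $\tau\le1/b$. Assume from now on that $b>5$ and $\tau>1/b$.

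Form $B$ by adding $1/(b\sqrt{mn})$ to every entry of $A$, and let $M=B/\norm{B}$. Then $\norm{B-A}=\norm{B-A}_*=1/b$ and $1\le\norm{B}\le2$. Consequently $\tau(M)\le2\tau$, and $\norm{A_R}\le2\norm{M_R}$ for every block $R$. Put $\kappa=b/(256\tau)$.

\emph{Splitting.} Start with one block. As long as some $M_R$ satisfies \eqref{eq:test}, perform an improving split of $R$. The process ends after fewer than $mn$ splits, and it defines a binary tree of blocks. The masses $w_R=\norm{M_R}^2$ of the leaves sum to one. Since $\norm{M_R}\,\norm{M_R}_*\ge w_R$, we have
$$
\kappa+\sum_Rw_R\log\frac1{w_R}\le\sum_R\Phi(M_R)\le\Phi(M)=\kappa\norm{M}_*\le\kappa(1+2\tau).
$$
Thus $\sum_Rw_R\log(1/w_R)\le b/128$. Call a leaf \emph{heavy} if $w_R\ge\exp(-b/2)$. There are at most $\exp(b/2)$ heavy leaves. By Markov's inequality, the other leaves have total mass at most $1/64$.

\emph{Merging.} We claim that if a node $R$ of the tree contains $k\ge1$ heavy leaves, then $R$ has a tiling made of these leaves and at most $4k-2$ other blocks. Let $R'$ be the deepest node that contains all $k$ leaves. At most one row split and one column split separate $R'$ from the rest of $R$, creating at most two other blocks. If $k=1$, then $R'$ is the heavy leaf and we are done. Otherwise the children of $R'$ contain $k_1\ge1$ and $k_2\ge1$ heavy leaves, and induction gives at most $2+(4k_1-2)+(4k_2-2)=4k-2$ other blocks.

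Apply the claim to the root, and mark the other blocks unfinished. Their union is the union of the leaves that are not heavy, so they satisfy $\sum\norm{A_R}^2\le4/64=1/16$.

\emph{From rank two to rank one.} Let $R$ be a heavy leaf. If it has only one column, mark it finished; its error is zero. Otherwise let $\Pi$ project onto the plane spanned by two leading right singular vectors of $M_R$. Choose $\lceil b\rceil$ equally spaced lines through the origin in this plane, and group the rows $x$ of $M_R$ by the line nearest to $\Pi x$. The squared distance from $x$ to its line is at most $\norm{x-\Pi x}^2+(\pi/(2b))^2\norm{x}^2$. Mark the resulting blocks finished. No leaf satisfies \eqref{eq:test}, so
$$
\sum_{R\ \mathrm{finished}}e(M_R)^2\le\frac{2400}{\kappa}+\frac{\pi^2}{4b^2}\le\frac{C\tau}{b}.
$$
Since $e(A_R)\le2e(M_R)+\norm{(B-A)_R}$ and $\norm{B-A}^2=b^{-2}\le\tau/b$, the required bound for $A$ follows. Finally, the number of blocks is at most $(\lceil b\rceil+4)\exp(b/2)\le\exp(b)$, because $b>5$.
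\end{proof}

To repeat this construction inside the blocks, we need to know how $\tau$ is distributed among them.

\begin{lemma}\label{lem:blocks}
For every matrix $A$ and every family of disjoint blocks, $\sum_R\tau(A_R)^2\le\tau(A)^2$.
\end{lemma}

\begin{proof}
Choose $L$ of rank at most one with $\norm{A-L}_*=\tau(A)$. Write $A-L=PQ^T$ with $\norm{P}^2=\norm{Q}^2=\tau(A)$. For $R=I\times J$ we have $\tau(A_R)\le\norm{P_IQ_J^T}_*\le\norm{P_I}\,\norm{Q_J}$. Since the blocks are disjoint, $\sum_R\norm{P_I}^2\norm{Q_J}^2\le\norm{P}^2\norm{Q}^2$.
\end{proof}

\noindent\fbox{\parbox{0.97\textwidth}{{\bf The extraction algorithm.} Both routines return a single block if $b\le1$. Otherwise they proceed as follows.
\begin{description}
\item[Refine$(A,b)$.] Apply Proposition \ref{prop:round} to $A$ with budget $b/2$. Replace each unfinished block $R$ by the tiling Refine$(A_R,b/2)$.
\item[Extract$(A,b)$.] Compute Extract$(A,b/2)$. Replace each of its blocks $R$ by the tiling Refine$(A_R,b/2)$.
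\end{description}}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All inductions are on the number of halvings needed to reach $b\le1$. The base cases follow from $e(A)^2\le\norm{A}\tau(A)$ and $e(A)\le\norm{A}$. Both routines return at most $\exp(b/2)\exp(b/2)=\exp(b)$ blocks.

We first show that the squared error of Refine$(A,b)$ is at most $4C_1\norm{A}\tau(A)/b$. The finished blocks contribute at most $2C_1\norm{A}\tau(A)/b$. By induction, the Cauchy--Schwarz inequality and Lemma \ref{lem:blocks}, the unfinished blocks contribute at most
$$
\frac{8C_1}{b}\sum_{R\ \mathrm{unfinished}}\norm{A_R}\,\tau(A_R)\le\frac{8C_1}{b}\cdot\frac{\norm{A}}{4}\cdot\tau(A).
$$
Adding the two contributions proves the bound.

Now let $b>1$, and let $\cP$ and $\cP'$ be the outputs of Extract$(A,b)$ and Extract$(A,b/2)$. The bound for Refine gives
\begin{equation}\label{eq:boot}
\err(A,\cP)^2\le\frac{8C_1}{b}\sum_{R\in\cP'}\norm{A_R}\,\tau(A_R)\le\frac{8C_1}{b}\norm{A}\Big(\sum_{R\in\cP'}\tau(A_R)^2\Big)^{1/2}.
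\end{equation}
With Lemma \ref{lem:blocks} and $b=\log N$, this proves \eqref{eq:nuc}.

For \eqref{eq:rank}, we show that $\err(A,\cP)\le16C_1\sqrt r\norm{A}/b$. Every $A_R$ has rank at most $r$, so $\tau(A_R)\le\sqrt r\,e(A_R)$. By \eqref{eq:boot} and induction,
$$
\err(A,\cP)^2\le\frac{8C_1\sqrt r\norm{A}}{b}\,\err(A,\cP')\le\frac{8C_1\sqrt r\norm{A}}{b}\cdot\frac{32C_1\sqrt r\norm{A}}{b}=\Big(\frac{16C_1\sqrt r\norm{A}}{b}\Big)^2.
$$
The operation count is established in Section \ref{sec:count}.
\end{proof}

\section{Implementation Issues}

\subsection{Operation count}\label{sec:count}

If $N\ge m$, the individual rows form a tiling with zero error. We may therefore assume that $b=\log N\le\log m$. The algorithm consists of $O(\log^2(b+2))$ rounds, each of which applies Proposition \ref{prop:round} to a family of disjoint blocks. A round thus has at most $mn$ applications, and each application makes fewer than $mn$ splits.

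Whenever a split is sought, we have $b>5$, $\omega\le1+b\sqrt{mn}$ and $\kappa\le b^2$, so that $2^T\le2b^2\sqrt m$. By Lemma \ref{lem:reweight}, the weights are found in at most $\omega^48^T$ steps, each with a bounded number of singular value decompositions. After that, at most $(T+1)(m+n)$ level sets have to be tested. All these quantities are polynomial in $m$ and $n$, as is the work of merging blocks and grouping rows. The algorithm does not need the rank as an input, and its only parameter is $N$.

\subsection{Accuracy of individual features}

In the LAROS problem, each reported submatrix is meant to be close to rank one on its own. This can be arranged for all but a small part of the data.

\begin{corollary}
Let $A\ge0$ have rank $r\ge1$, and let $0<\eps,\delta\le1/2$. There are at most $\exp(C\sqrt r\,\eps^{-1}\log(1/\delta))$ disjoint blocks, each with $e(A_R)\le\eps\norm{A_R}$, such that $\sum_R\norm{A_R}^2\ge(1-\delta)\norm{A}^2$.
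\end{corollary}

\begin{proof}
By \eqref{eq:rank}, some tiling with $\exp(O(\sqrt r/\eps))$ blocks has squared error at most $\eps^2\norm{A}^2/2$. Its blocks with $e(A_R)>\eps\norm{A_R}$ carry at most half of $\norm{A}^2$. Treat each of these blocks in the same way, and stop after $\lceil\log_2(1/\delta)\rceil$ rounds.
\end{proof}

\subsection{Noisy data}

Suppose that the observed matrix $A$ lies within Frobenius distance $\zeta\le\norm{A}$ of an unknown nonnegative matrix of rank $r$. The convex program
$$
\min\{\norm{X}_*:\ X\ge0,\ \norm{X-A}\le\zeta\}
$$
then has value at most $2\sqrt r\norm{A}$. Run the algorithm on any feasible $X$ whose objective is within a factor two of optimal. Since $\err(A,\cP)\le\zeta+\err(X,\cP)$, inequality \eqref{eq:nuc} gives error at most $\zeta+\eps\norm{A}$ with $\exp(O(\sqrt r/\eps^2))$ blocks, for $0<\eps\le1$. The matrix $X$ need not have low rank.

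\section{Examples}

\subsection{Worst-Case Matrices}

We now prove Theorem \ref{thm:lower}. Let $X\in\R^{n\times r}$ be a matrix whose uniformly chosen row $x$ has independent, identically distributed coordinates of variance $s$, and let $A=XX^T$. We use two such matrices.
\begin{enumerate}
\item[(a)] For an integer $2\le q\le\sqrt r$, the rows are indexed by the words $i\in\{1,\ldots,q\}^r$. We set $X_{ik}=1$ if $i_k=1$, and $X_{ik}=0$ otherwise. With $p=1/q$, we have $s=p(1-p)$.
\item[(b)] The rows are all the vectors in $\{-\frac12,\frac12\}^r$, so that $s=1/4$.
\end{enumerate}
Set-intersection matrices such as (a) are also the extremal examples for all-zero submatrices in \cite{HMST}. Matrix (b) underlies the gap Hamming distance problem, and Theorem \ref{thm:lower}(ii) is a variant of the lower bound of Chakrabarti and Regev \cite{CR}. Following Sherstov's treatment of that problem \cite{Sherstov}, we use Talagrand's inequality to show that a large set of rows is spread over many directions. We state it as in Ledoux \cite[Corollary 4.10]{Ledoux}.

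\begin{theorem}[Talagrand]\label{thm:tal}
Let $x\in\R^r$ have independent coordinates with values in an interval of length one. Let $f$ be convex and $1$-Lipschitz, and let $\bar f$ be a median of $f(x)$. Then $\Pr(|f(x)-\bar f|\ge t)\le4\exp(-t^2/4)$ for all $t\ge0$.
\end{theorem}

\begin{lemma}\label{lem:large}
Let $sr\ge1024$. In both examples, every block $R$ with $|R|>8\exp(-sr/64)\,n^2$ satisfies $e(A_R)^2\ge rs^2|R|/4096$.
\end{lemma}

\begin{proof}
Let $R=I\times J$. Both $|I|/n$ and $|J|/n$ exceed $8\exp(-sr/64)$. We claim that $\Gamma_I=X_I^TX_I/|I|$ has at most $r/4$ eigenvalues below $s/32$.

Suppose that it has $d>r/4$ of them. Let $\Pi$ project onto the span of the corresponding eigenvectors, and put $f(x)=\norm{\Pi x}$. The mean of $f^2$ over the rows in $I$ is less than $sd/32$, so $f\le\frac14\sqrt{sd}$ on at least half of these rows. Over all rows, $\E f^2\ge sd$. Integrating the tail bound in Theorem \ref{thm:tal} gives $\E(f-\bar f)^2\le16$, whence $\bar f\ge\sqrt{sd}-4\ge\frac34\sqrt{sd}$. Another use of that theorem gives
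$$\frac{|I|}{2n}\le4\exp(-sd/16)\le4\exp(-sr/64),$$
which is a contradiction. This proves the claim, and the same argument applies to $J$.

Let $W_I$ and $W_J$ be spanned by the eigenvectors of $\Gamma_I$ and $\Gamma_J$ with eigenvalues at least $s/32$. The subspace $\{z\in W_J:\Gamma_J^{1/2}z\in W_I\}$ has dimension at least $r/2$, and on it $\norm{\Gamma_I^{1/2}\Gamma_J^{1/2}z}\ge s\norm{z}/32$. The nonzero singular values of $A_R=X_IX_J^T$ are $\sqrt{|R|}$ times those of $\Gamma_I^{1/2}\Gamma_J^{1/2}$. Hence $e(A_R)^2\ge(r/2-1)(s/32)^2|R|\ge rs^2|R|/4096$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first show that in both examples
\begin{equation}\label{eq:lb}
E_N(A)^2\ge c\,rs^2n^2\qquad\text{if } sr\ge\max\{1024,\,128\log N\}.
\end{equation}
Let $a$ be a uniformly chosen entry of $A$. Then $\E a^2=\norm{\E xx^T}^2\ge rs^2$. In case (a), $a$ is binomial with mean $\lambda=p^2r\ge1$, so $\E a^4\le\lambda^4+6\lambda^3+7\lambda^2+\lambda\le15(\E a^2)^2$. In case (b), $\E a^4\le3(\E a^2)^2$. By the Paley--Zygmund inequality, at least $n^2/60$ entries satisfy $A_{ij}^2\ge rs^2/2$.

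Consider any $N$ disjoint blocks. Those that are too small for Lemma \ref{lem:large} cover at most $8\exp(-sr/128)\,n^2\le n^2/240$ entries. If the others cover at least $n^2/120$ entries, Lemma \ref{lem:large} gives squared error at least $rs^2n^2/(120\cdot4096)$. If they do not, at least $n^2/240$ entries with $A_{ij}^2\ge rs^2/2$ are left uncovered. This proves \eqref{eq:lb}.

In case (b), the condition in \eqref{eq:lb} holds and $\norm{A}^2=rs^2n^2$. This proves (ii).

For (i), put $b=\max\{\log N,\sqrt r\}\le r/512$, and take example (a) with $q=\lfloor r/(256b)\rfloor$. Then $2\le q\le\sqrt r$ and $256b\le pr\le512b$. Since $s\ge p/2$, we have $sr\ge128b$, so \eqref{eq:lb} applies. Moreover, $\norm{A}^2\le n^2(\lambda^2+\lambda)\le2n^2p^4r^2$. Therefore
$$
\frac{E_N(A)}{\norm{A}}\ge\frac{c}{p\sqrt r}\ge\frac{c\sqrt r}{512\,b}.
$$
Finally, $X^TX/n$ has the eigenvalue $s$ with multiplicity $r-1$ and one larger eigenvalue, so $\tau(A)=n(r-1)s$. Thus
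$$\frac{\norm{A}\,\tau(A)}{b}\le\frac{\sqrt2\,n^2p^2r^2s}{b}\le Crs^2n^2.$$
Together with \eqref{eq:lb}, this gives the second assertion of (i).
\end{proof}

\subsection{Boolean Matrices of Low Approximate Rank}

A tiling is also a communication protocol between a player who holds a row index and a player who holds a column index. A zero-one matrix $F$ has \emph{approximate rank} at most $r$ if $|F_{ij}-B_{ij}|\le1/3$ for all $i,j$ and some $B$ of rank at most $r$. The general upper bound on bounded-error classical communication recorded by Chattopadhyay et al.\ \cite{CGS} is $O(r)$. When the two inputs are independent, Theorem \ref{thm:upper} gives a quadratic saving.

\begin{corollary}
Let $F$ have approximate rank at most $r$, where $r\ge1$, and let $0<\delta\le1/2$. For every product distribution $\mu\times\nu$ on the entries, some deterministic protocol computes $F_{ij}$ with error probability at most $\delta$ using $O(\sqrt{r/\delta})$ bits.
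\end{corollary}

\begin{proof}
Discard the rows and columns of probability zero, and put $A_{ij}=\sqrt{\mu_i\nu_j}\,(B_{ij}+1/3)$. This matrix is nonnegative, has rank at most $r+1$, and has norm at most $5/3$. By \eqref{eq:rank}, it has a tiling with $\exp(O(\sqrt{r/\delta}))$ blocks and squared error at most $\delta/288$. A protocol tree with $N$ leaves can be balanced to depth $O(\log N)$ \cite[Lemma 2.8]{KN}, so the players can identify their block with $O(\sqrt{r/\delta})$ bits.

Write the best rank-one approximation on that block as $\sqrt{\mu_i\nu_j}\,u_iv_j$. Scale $u$ and $v$ to have equal mean squares conditional on the block; these are then at most $5/3$. By Markov's inequality, with probability at least $1-\delta$ we have both
$$|u_iv_j-B_{ij}-1/3|\le1/12\qquad\text{and}\qquad|u_i|,|v_j|\le3/\sqrt\delta.$$
On this event, $u_iv_j\ge11/12$ if $F_{ij}=1$, and $u_iv_j\le3/4$ if $F_{ij}=0$. The row player sends $u_i$, truncated to $[-3/\sqrt\delta,3/\sqrt\delta]$, with precision $\sqrt\delta/40$. This takes $O(\log(1/\delta))$ bits. The column player multiplies the received value by $v_j$ and compares the product with $5/6$.
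\end{proof}

\end{document}
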